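# Order-Optimal Covariance Bounds for Distributed Tracking of Non-Evading Targets: How Far Weighted SPSA-based Consensus Can Be Improved

Claude

*Autonomous unpublished manuscript*

Abstract— **A network of $n$ sensors tracks $m$ targets in $\mathbb R^d$, $d\ge2$. At each instant, each sensor obtains one value of a quadratic loss for one target, corrupted by unknown-but-bounded noise. Neither the targets nor the noise react to the sensors' random choices. We determine how small an asymptotic bound on the covariance matrix of the residual can be. Suppose all speeds are bounded by $\delta$, and neither the perturbation scale nor the message length is limited. Then, on every strongly connected network, the best bound $sI$ at sensor $i$ has $s$ of order $m\delta^2R_i$, where $R_i$ is a truncated sum of reciprocal ball sizes in the graph. The constants are absolute, and the lower bound covers all adaptive algorithms. For $m\ge3$ and a vertex-transitive network, the weighted SPSA-based consensus algorithm misses this value by a factor of order at least $md$, whatever its weights. For different speeds and a limited but sufficiently large probing radius, one inequality describes the attainable block-scalar bounds, up to a factor depending only on the network's diameter.**

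## I. INTRODUCTION

A sensor network that follows many targets can observe only a few of them at a time. Its users are often interested in collective quantities, such as the centroid of a group or the separation of two groups. The accuracy of all linear quantities of this kind is described by the covariance matrix of the joint estimation error.

Simultaneous perturbation stochastic approximation (SPSA) [2] suits this setting because it tracks a drifting minimum under unknown-but-bounded noise [3]. It has been combined with consensus [4] and with acceleration [6]. Erofeeva, Granichin, Granichina, Proskurnikov and Sergeenko [1], [5] introduced weights for heterogeneous targets and adopted an asymptotic matrix bound on the covariance as the performance index. These works give upper bounds for particular algorithms, and [1] leaves the best choice of parameters open. Lower bounds for drifting problems, such as [7], [8], concern regret or scalar squared error. We know of none for the matrix index.

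In this paper, we study the best value of this index over all algorithms, for targets that do not react to the randomization. For equal speed bounds and unrestricted perturbations and messages, we find it up to absolute constants on every strongly connected network. We show that, for $m\ge3$ and a vertex-transitive network, every tuning of the algorithm from [1] loses a factor of order at least $md$. The reason is that its estimates lag behind all targets simultaneously, so the squared lags add up in a single eigenvalue. Repeating some of the perturbations cancels the lag. We also treat different speeds and a large finite probing radius, with matching orders on networks of bounded diameter.

Estimating a change by observing the same unit twice is the classical idea of rotation sampling [9], [10], also used for stochastic gradients [11]. The closest results with matching lower bounds concern dynamic trace estimation [12], [13], where one scalar is tracked and [13] uses dyadic lags. Here all linear functionals must be tracked at once, from noisy and delayed scalar data. Our allocation of effort among lags follows multilevel Monte Carlo [14]. Our main lower bound adapts the correlation, or fingerprinting, argument of differential privacy [15] so that the contributions of all time scales add up. The noise term is bounded by the two-point method [16].

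Sections II and III introduce the notation and the problem. Section IV describes the algorithm. The theorems are stated in Section V and illustrated in Section VI. Section VII concludes, and the Appendix contains the proofs.

## II. PRELIMINARIES

Symmetric matrices are ordered as quadratic forms. We write $\mathrm{diag}\{s_l\}$ for the $md\times md$ matrix with diagonal blocks $s_1I_d,\dots,s_mI_d$, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

The sensors are the vertices of a strongly connected directed graph. Let $\mathrm{dist}(j,i)$ be the length of a shortest path from $j$ to $i$, and let $D$ be the larger of $1$ and the diameter. Denote the ball $\{j:\mathrm{dist}(j,i)\le a\}$ by $\mathcal N_i(a)$ and its size by $N_i(a)$. Define

$$V_i(h)=\sum_{a=0}^{h-1}N_i(a),\quad R_i(h)=\sum_{a=0}^{h-1}\frac1{N_i(a)},\quad H_i=\min\{h:V_i(h)\ge md\},\quad R_i=R_i(H_i).\tag{1}$$

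The sum $R_i\ge1$ resembles the Nash-Williams estimate of effective resistance [17]. Monotonicity of $N_i$ and the Cauchy–Schwarz inequality give, for positive integers $q,h$,

$$V_i(qh)\ge qV_i(h),\qquad R_i(qh)\le qR_i(h),\qquad R_i(h)\ge h^2/V_i(h).\tag{2}$$

A *test perturbation* $\Delta\in\mathbb R^d$ has independent components equal to $\pm1/\sqrt d$ with equal probabilities.

## III. MULTI-SENSOR MULTI-TARGET PROBLEM

### A. Measurements

Target $l\in\{1,\dots,m\}$ has state $r_t^l\in\mathbb R^d$, where $d\ge2$ throughout. Put $\theta_t=\mathrm{col}\{r_t^1,\dots,r_t^m\}$. At instant $t$, sensor $i$ selects a target $l=l_t^i$ and a point $x_t^i\in\mathbb R^d$, and obtains

$$y_t^i=\|x_t^i-r_t^l\|^2+v_t^i.\tag{3}$$

This is measurement model (5) of [1]. The algorithms have no other access to the targets.

### B. Distributed Estimation

Messages of any length travel one edge per instant. Thus $y_t^j$ becomes *available* to sensor $i$ at instant $t+\mathrm{dist}(j,i)$. An *algorithm* chooses $(l_t^i,x_t^i)$ as a function of the available earlier measurements and a random seed, which may be shared. Its estimate $\hat\theta_t^i$ may also use $y_t^i$. The residual is $\nu_t^i=\hat\theta_t^i-\theta_t$.

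The weighted algorithm of [1] belongs to this class. At iteration $k$, each sensor independently draws a uniform target $l$ and a test perturbation $\Delta$. It measures at its current estimate of that target shifted by $-\beta\Delta$, then by $+\beta\Delta$, and sets

$$\hat\theta_{2k}^i=\hat\theta_{2k-2}^i-\alpha\Psi\Big[(\mathbf e_l\otimes\Delta)\frac{y_{2k}^i-y_{2k-1}^i}{2\beta}+\gamma\sum_jb_k^{i,j}(\hat\theta_{2k-2}^i-\hat\theta_{2k-2}^j)\Big].\tag{4}$$

Here $\mathbf e_l\in\mathbb R^m$ is a basis vector, $\alpha,\beta,\gamma>0$, and $\Psi$ is a positive diagonal $md\times md$ matrix. The initial estimates are deterministic. The matrices $[b_k^{i,j}]$ are i.i.d., bounded, nonnegative, supported on the edges, and independent of the other draws.

## IV. SPSA WITH REPEATED PROBES

Round $k$ consists of the instants $6k-5,\dots,6k$, split into three consecutive pairs. Sensor $j$ keeps a *center* $\mathbf c_{k-1}^{j,l}$ for each target. A *probe* $(l,\Delta)$ uses one pair to measure target $l$ at the points $\mathbf c_{k-1}^{j,l}\pm\beta\Delta$, in uniformly random order. From the results $y^\pm$ the sensor computes

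$$z=\Delta^{\mathrm T}\mathbf c_{k-1}^{j,l}-\frac{y^+-y^-}{4\beta}.\tag{5}$$

Fix a distribution $(p_l)$ on targets and a finitely supported distribution $(q_{l,L})$ on targets and integer lags $L\ge1$. In each round, each sensor assigns the following three probes to the three pairs in uniformly random order. All draws are independent.

1. The *tracking probe* uses a target drawn from $p$ and a fresh $\Delta$.
2. The *opening probe* uses $(l,L)$ drawn from $q$ and a fresh $\Delta$. It books a repetition of $(l,\Delta)$ for round $k+L$.
3. The *closing probe* performs one of the $M$ repetitions booked for this round, selected uniformly. If $M=0$, the sensor probes target 1 and discards the result.

Take a set $\mathcal P$ of sensors, put $f_l=|\mathcal P|p_l$, and choose gains $0<\kappa_l\le\min\{1,f_l/(8d)\}$. The tracking probes $(l_k^j,\Delta_k^j)$ drive the weighted SPSA recursion

$$\tilde r_k^l=\tilde r_{k-1}^l+\frac{\kappa_ld}{f_l}\sum_{j\in\mathcal P:\ l_k^j=l}\Delta_k^j\big(z_k^j-(\Delta_k^j)^{\mathrm T}\tilde r_{k-1}^l\big),\qquad\tilde r_0^l=0.\tag{6}$$

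The centers of sensor $j$ are given by (6) with $\mathcal P=\{j\}$ and $\kappa_l=p_l/(8d)$.

If sensor $j$ repeats in round $k$ a probe with label $(l,L,\Delta)$, it forms

$$Y_k^{j,l,L}=\frac{dM}{q_{l,L}}\,\Delta\,(z^{\rm close}-z^{\rm open}).\tag{7}$$

All other $Y_k^{j,l,L}$, and all sequences at indices $k\le0$, are zero.

For equal speed bounds, take $p_l=q_{l,1}=1/m$. Sensor $i$ puts $H=H_i$ and runs (6) with $\mathcal P=\mathcal N_i(H-1)$ and $\kappa=1/(8H)$. This gain is allowed because $HN_i(H-1)\ge md$. At the instants $6k,\dots,6k+5$, its estimate of target $l$ is

$$\tilde r_{k-H}^l+\sum_{a\ge0}\frac{(1-\kappa)^{(a-H+1)_+}}{N_i(\bar a)}\sum_{j\in\mathcal N_i(\bar a)}Y_{k-a}^{j,l,1},\qquad\bar a=\min\{a,H-1\}.\tag{8}$$

All these data have reached sensor $i$ by instant $6k$.

## V. MAIN RESULTS

*Assumption 1:* The trajectories are deterministic and $\|r_t^l-r_{t-1}^l\|\le\delta_l$, where the bounds $\delta_l>0$ are known. The state $\theta_0$ lies in a fixed ball centered at the origin, possibly of radius zero.

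*Assumption 2:* The noise is deterministic and $|v_{2k}^i-v_{2k-1}^i|\le c_v$, where $c_v\ge0$ is known.

Trajectories and noise satisfying these assumptions form a *scenario*. Random scenarios independent of the seed are covered by conditioning. Targets that react to the probes are not covered.

**Definition.** An algorithm *attains* a matrix $\Sigma>0$ at sensor $i$ if there is a sequence $\epsilon_k\to0$ such that, in every scenario,
$$\mathbb E[\nu_{2k}^i(\nu_{2k}^i)^{\mathrm T}]\le\Sigma+\epsilon_kI.$$

This is the index of [1], taken at one sensor and uniformly over scenarios. As there, the covariance matrix of the residual is not centered.

**Theorem 1.** *Let Assumptions 1–2 hold with all $\delta_l=\delta$.*

*a) If any algorithm attains $\Sigma$ at sensor $i$, then, even for $c_v=0$,*
$$\lambda_{\max}(\Sigma)\ge\frac{\operatorname{tr}\Sigma}{md}\ge c\,m\delta^2R_i.$$

*b) If $\beta\ge Cmd^{3/2}\delta+\sqrt d\,c_v/\delta$, then estimate (8) attains $Cm\delta^2R_iI$ at all sensors $i$ simultaneously.*

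**Theorem 2.** *Let $m\ge3$. For every choice of the parameters of algorithm (4), there is a scenario with zero noise and constant velocities in which*
$$\max_i\limsup_{k\to\infty}\lambda_{\max}\big(\mathbb E[\nu_{2k}^i(\nu_{2k}^i)^{\mathrm T}])\ge c\,md\,\big(\min_iR_i\big)\sum_l\delta_l^2.$$

For equal speed bounds on a vertex-transitive network, this exceeds the optimum by a factor of order at least $md$. The proof also shows that (4) diverges in mean square for large $\alpha$, so the bound in [1] needs a step-size restriction. We do not use that bound.

As in [1], the scale $\beta$ is a free parameter in Theorem 1, and a large scale suppresses the noise. The noise reappears under the following constraint.

*Assumption 3:* Only algorithms with $\limsup_t\sup\mathbb E\|x_t^i-r_t^{l_t^i}\|^2\le\bar\beta^2$ for all $i$ are allowed. The supremum is over scenarios.

Put $\sigma=c_v/\bar\beta$. For positive $s_1,\dots,s_m$, define

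$$\Phi_D(s)=\sum_{l=1}^m\left[\frac{D^2\delta_l^2}{s_l}+\frac{\delta_l}{n}\sqrt{\frac d{s_l}}+\frac1{s_l}\Big(\frac{d\sigma^2\delta_l}{n}\Big)^{2/3}\right].\tag{9}$$

**Theorem 3.** *Let Assumptions 1–3 hold with $\bar\beta\ge C\big(md^{3/2}\max_l\delta_l+d^{1/4}\sqrt{c_v}\big)$.*

*a) Suppose an algorithm attains $\Sigma$ at some sensor, and let $ds_l$ be the trace of the $l$-th diagonal block of $\Sigma$. Then $\Phi_1(s)\le C$.*

*b) If $\Phi_D(s)\le1$, then SPSA with repeated probes and suitable dyadic lags attains $C\,\mathrm{diag}\{s_l\}$ at all sensors.*

The two parts match up to a factor $CD^2$ in the matrix. The proofs are given in the Appendix.

## VI. EXAMPLES

Since $\min\{a+1,n\}\le N_i(a)\le n$, every network satisfies
$$\max\{1,md/n^2\}\le R_i\le1+\ln n+md/n^2.$$
Thus, in Theorem 1, the topology costs at most a logarithmic factor, however long the delays are. Evaluating (1) gives the following orders of the best bound $sI$.

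| Network | Optimal $s$ |
|---|---|
| One sensor | $m^2d\,\delta^2$ |
| Complete graph or square two-dimensional torus | $m\delta^2(1+md/n^2)$ |
| Cycle, $n\ge3$ | $m\delta^2(\ln\min\{n,md\}+md/n^2)$ |

Under the bound $sI$, every unit linear functional of $\theta_t$ has asymptotic mean-square error at most $s$. For example, (8) locates the centroid with mean-square error at most $Cd\delta^2R_i$. The gain over (4) concerns the worst functional. We do not claim a gain in the total error $\mathbb E\|\nu_t^i\|^2$.

For different speeds on a complete graph, Theorem 3 gives, under its conditions, the best bound $sI$ as
$$s\asymp\sum_l\delta_l^2+\frac d{n^2}\Big(\sum_l\delta_l\Big)^2+\sum_l\Big(\frac{d\sigma^2\delta_l}{n}\Big)^{2/3}.$$
Take $n=1$, $c_v=0$, $m\ge3$, one speed bound equal to $\delta$, and the others equal to $\delta/m$. Then $s\asymp d\delta^2$. Algorithm (4), which selects targets uniformly, gives at least $cm^2d^2\delta^2$ for all weights.

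## VII. CONCLUSION

For non-evading targets with equal speed bounds, and with unrestricted perturbations and messages, we found the order of the best covariance bound on every strongly connected network. With many targets on a vertex-transitive network, tuning the weights of SPSA-based consensus cannot reach it, while repeated probes do. For different speeds and a large finite probing radius, our answer is sharp in order when the diameter is bounded. The exact dependence on the graph in that case remains open.

## APPENDIX

### A. Auxiliary Results for the Algorithm

In parts A and B, $p_l\ge1/(2m)$ and $\beta\ge Cmd^{3/2}\max_l\delta_l$ with $C$ sufficiently large. Put $\omega_l^2=\delta_l^2+dc_v^2/\beta^2$. The symbol $o(1)$ refers to $k\to\infty$, uniformly over scenarios, and $\mathrm{Cov}$ denotes the centered covariance. We use the elementary bound

$$d^2\,\mathbb E[(w^{\mathrm T}\Delta)^2(x^{\mathrm T}\Delta)^2]\le3\|w\|^2\|x\|^2.\tag{10}$$

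Let $\rho_k^l$ be the average of $r_t^l$ over round $k$. For a probe with center $\mathbf c$, let $r^\pm$ be the target's states at the two measurements. Put $\bar r=(r^++r^-)/2$ and $\xi=r^+-r^-$. Expanding (3) gives

$$z=\Delta^{\mathrm T}\rho_k^l+\eta,\qquad\eta=\Delta^{\mathrm T}(\bar r-\rho_k^l)+\frac{2\xi^{\mathrm T}(\mathbf c-\bar r)-(v^+-v^-)}{4\beta}.\tag{11}$$

The first term of $\eta$ averages to zero over the three pairs. The second changes sign when the order within the pair is reversed. Hence $\eta$ has zero mean given all labels and selections, the earlier rounds, and the current orders of the other sensors.

We have $\|\bar r-\rho_k^l\|\le6\delta_l$. Averaging over $\Delta$ and the orders, for fixed $l$ and $\mathbf c$, and using (10) and the bound on $\beta$, we get

$$d^2\,\mathbb E[(w^{\mathrm T}\Delta)^2\eta^2]\le\|w\|^2\big(C\omega_l^2+(md)^{-2}\|\mathbf c-\rho_k^l\|^2\big).\tag{12}$$

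Define $\mu_k^l=(1-\kappa_l)\mu_{k-1}^l+\kappa_l\rho_k^l$. By induction,

$$\rho_k^l-\mu_k^l=\sum_{a\ge0}(1-\kappa_l)^{a+1}(\rho_{k-a}^l-\rho_{k-a-1}^l).\tag{13}$$

All increments of $\rho^l$ except the first have norm at most $6\delta_l$. Therefore $\|\rho_k^l-\mu_{k-1}^l\|\le6\delta_l/\kappa_l+o(1)$.

**Lemma 1.** *Recursion (6) satisfies $\tilde r_k^l=\mu_k^l+\sum_{a\ge0}(1-\kappa_l)^a\varepsilon_{k-a}^l$, where $\varepsilon_k\in\mathbb R^{md}$ are martingale differences and*
$$\mathrm{Cov}\,\varepsilon_k\le C\,\mathrm{diag}\{(\delta_l^2+\kappa_l^2\omega_l^2)/f_l\}+o(1).$$
*The centers satisfy*
$$\mathbb E\|\mathbf c_{k-1}^{j,l}-\rho_k^l\|^2\le C(m^2d^2\delta_l^2+\omega_l^2)+o(1).\tag{14}$$

*Proof.* The conditional mean of the increment in (6) is $\kappa_l(\rho_k^l-\tilde r_{k-1}^l)$, which gives the representation. The sensors contribute conditionally independent terms, each supported on one target. By (10) and (12),

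$$\mathrm{Cov}\,\varepsilon_k\le\mathrm{diag}\Big\{\frac{\kappa_l^2}{f_l}\Big(3\mathbb E\|\tilde r_{k-1}^l-\rho_k^l\|^2+C\omega_l^2+\max_{j\in\mathcal P}\frac{\mathbb E\|\mathbf c_{k-1}^{j,l}-\rho_k^l\|^2}{(md)^2}\Big)\Big\}.\tag{15}$$

Put $u_k=\mathbb E\|\tilde r_k^l-\mu_k^l\|^2$. First let $\tilde r$ be a sensor's own center. Since $d\kappa_l/f_l\le1/8$,
$$u_k\le(1-\kappa_l)u_{k-1}+\frac{\kappa_l}8\big(4u_{k-1}+C\delta_l^2/\kappa_l^2+C\omega_l^2\big)+o(1).$$
Hence $\mathbb E\|\tilde r_{k-1}^l-\rho_k^l\|^2\le C(\delta_l^2/\kappa_l^2+\omega_l^2)+o(1)$. As $\kappa_l\ge1/(16md)$ for the centers, this proves (14).

For general $\mathcal P$, (14) bounds the last term in (15) by $C\omega_l^2+o(1)$. The same recursion for $u_k$ therefore holds. Substituting its consequence into (15) completes the proof. ∎

**Lemma 2.** *If $q_{l,L}>0$ and $k>L$, then $\mathbb EY_k^{j,l,L}=\rho_k^l-\rho_{k-L}^l$. For square-summable deterministic coefficients, the vector with blocks $Z_k^l=\sum_{j,L,a}g_a^{j,l,L}Y_{k-a}^{j,l,L}$ satisfies*
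$$\mathrm{Cov}\,Z_k\le C\,\mathrm{diag}\Big\{\sum_{j,L,a}(g_a^{j,l,L})^2\,\frac{L^2\delta_l^2+\omega_l^2}{q_{l,L}}\Big\}+o(1).$$

*Proof.* Fix $w=\mathrm{col}\{w_l\}$. Consider an opening probe $\iota$ of sensor $j$ in round $h$, with label $(l,L,\Delta)$. Put
$$X_\iota=d\,g_{k-h-L}^{j,l,L}\,w_l^{\mathrm T}\Delta/q_{l,L},$$
with $X_\iota=0$ if $h+L>k$. Let $M_\iota$ be the number of this sensor's bookings for round $h+L$. Put $W_\iota=M_\iota$ if $\iota$ is selected, and $W_\iota=0$ otherwise. Then
$$w^{\mathrm T}Z_k=\sum_\iota W_\iota X_\iota\big(\Delta^{\mathrm T}(\rho_{h+L}^l-\rho_h^l)+\eta_\iota^{\rm close}-\eta_\iota^{\rm open}\big).$$

Given all opening labels, $W_\iota$ has mean $1$ and second moment $M_\iota$. This yields the formula for $\mathbb EY$. Given only the label of $\iota$, the mean of $M_\iota$ is at most $1+\sum q_{l,L}=2$.

Consider the part without $\eta$. The labels are independent. Given the labels, the selections at different sensors or rounds are independent, and each makes at most one $W_\iota$ nonzero. The law of total variance bounds the variance of this part by
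$$\sum_\iota\mathbb E\big[(1+M_\iota)X_\iota^2(\Delta^{\mathrm T}(\rho_{h+L}^l-\rho_h^l))^2\big].$$
By (10), this gives the terms with $L^2\delta_l^2$.

In each of the two noise sums, the nonzero terms belong to different sensor–round pairs. They are therefore centered and orthogonal. The centers and orders are independent of the opening labels and selections. So (12) and (14) apply and give the terms with $\omega_l^2$. Square summability preserves the $o(1)$ remainder. ∎

### B. Upper Bounds

*The proof of Theorem 1b.* By (13) and Lemmas 1–2, estimate (8) has mean $\rho_k^l+o(1)$. Its bias relative to the current state is at most $C\delta+o(1)$ per target. This contributes at most $Cm\delta^2I+o(1)$ to the second moment.

Here $\omega_l^2\le2\delta^2$. Up to $o(1)$, the covariances of the two terms of (8) are at most
$$Cm\delta^2\frac{H}{N_i(H-1)}I\qquad\text{and}\qquad Cm\delta^2\Big(R_i+\frac{8H}{N_i(H-1)}\Big)I.$$
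The claim follows from $H/N_i(H-1)\le R_i$ and $\mathrm{Cov}(X+Y)\le2\,\mathrm{Cov}X+2\,\mathrm{Cov}Y$. ∎

*The proof of Theorem 3b.* Take $\beta=\bar\beta/2$. Put
$$K_l^*=\Big(\frac{d\sigma^2}{n\delta_l^2}\Big)^{1/3},\qquad x_l=\frac{\delta_l}n\sqrt{\frac d{s_l}},\qquad y_l=\frac{(\delta_lK_l^*)^2}{s_l}.$$
Thus $x_l$ and $y_l$ are the last two terms in (9). Choose $p_l$ proportional to $x_l+y_l+1/m$. The normalizing sum is at most $2$. By (14) and the lower bound on $\bar\beta$, Assumption 3 is satisfied.

Let $\mathcal P$ contain all sensors, so that $f_l\ge n\max\{x_l,y_l\}/2$. We now omit the index $l$. Let $K\ge1$ be the least power of two with $K\ge K^*$. Let $\bar K$ be the least power of two with $\bar K\ge\max\{K,8d/f\}$. Take $\kappa=1/\bar K$.

Use the lags $L=K,2K,\dots,\bar K$ with $q_{l,L}=p_l\pi_L$, where the probabilities $\pi_L$ are proportional to $\sqrt{L/\bar K}+\sqrt{K/L}$. This normalizing sum is less than $7$.

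Let $\mathsf S$ be the delay by one round, and define the filters
$$\mathsf A_L=\frac1L\sum_{a=0}^{L-1}\mathsf S^a,\qquad\mathsf G_L=\tfrac12\mathsf A_L\ \ (L<\bar K),\qquad\mathsf G_{\bar K}=\frac1{\bar K}\sum_{a\ge0}(1-\kappa)^{a+1}\mathsf S^a.$$
Let $\bar Y^L$ be the average of $Y^{j,l,L}$ over all sensors. After round $k$, every sensor outputs
$$\Big(\mathsf A_{\bar K}\tilde r+\sum_L\mathsf G_L\bar Y^L\Big)_{k-D}.$$

For $L<\bar K$ we have $\mathsf G_L(1-\mathsf S^L)=\mathsf A_L-\mathsf A_{2L}$. By (13), $\mathsf G_{\bar K}(1-\mathsf S^{\bar K})\rho=\mathsf A_{\bar K}(\rho-\mu)$. The mean of the estimate therefore telescopes to $(\mathsf A_K\rho)_{k-D}+o(1)$.

Up to $o(1)$, the bias $b$ has blocks of norm at most $C\delta_l(K_l^*+D)$. With $\Lambda=\mathrm{diag}\{s_l\}$, this gives
$$bb^{\mathrm T}\le(b^{\mathrm T}\Lambda^{-1}b)\Lambda\le C\Phi_D(s)\Lambda.$$

Averaging by $\mathsf A_{\bar K}$ does not increase the sum of the squared coefficients of a filter. For $\mathsf G_L$ this sum is at most $1/L$. By Lemmas 1–2, the covariance is bounded, up to $o(1)$, by a block-scalar matrix with entries
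$$\frac Cf\Big(\delta^2\bar K+\frac{\omega^2}{\bar K}+\sum_L\frac{L\delta^2+\omega^2/L}{\pi_L}\Big)\le\frac Cf\Big(\delta^2\bar K+\frac{d\sigma^2}K\Big).$$

It remains to compare this with $s$. First, $d\sigma^2/(Kf)\le nys/f\le2s$. Next, $\bar K\le1+2(K^*)^2+16d/f$. Since $\delta^2\le s$,
$$\delta^2/f\le2\delta\sqrt s\le2s,\qquad(\delta K^*)^2/f\le2s,\qquad d\delta^2/f^2\le4s.$$
Hence the covariance is at most $C\Lambda+o(1)$. ∎

### C. Lower Bounds for All Algorithms

Suppose $\Sigma$ is attained at sensor $i$, and define $s_l$ as in Theorem 3a. Run the algorithm after applying an independent Haar orthogonal transformation to the space of each target. This preserves the assumptions and replaces $\Sigma$ by its average $\Lambda=\mathrm{diag}\{s_l\}$. We may therefore assume that, for all large even $T$ and in every scenario, $\nu=\nu_T^i$ satisfies

$$\mathbb E[\nu\nu^{\mathrm T}]\le2\Lambda.\tag{16}$$

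For a random scenario, (16) holds conditionally on the scenario. The noise is zero until the last step of this part.

We first show that

$$A:=\sum_l\delta_l^2/s_l\le8.\tag{17}$$

Let the targets rest at the origin and move to $\delta_lu$ at instant $T$, where $u$ is uniform on the unit circle in the first two coordinates. Only one available measurement depends on $u$. It reveals at most one linear functional of $u$, chosen independently of $u$. So every estimate of $u$ has mean-square error at least $1/2$. By (16), the first two coordinates of $A^{-1}\sum_l(\delta_l/s_l)\hat r^l$ have error at most $4/A$, where $\hat r^l$ is the sensor's estimate. This proves (17).

**Lemma 3.** *Let $r_t^l=r_t'+h_tu$, where $h_t$ is deterministic and $u$ is uniform on the unit sphere. Let $u$ be independent of the $\sigma$-algebra $\mathcal F_0$ generated by the seed and the remaining randomness of the trajectories, including $r'$.*

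*List chronologically the measurements available to sensor $i$ at $T$. Call one informative if it concerns target $l$ and $h_t\ne0$, and let $N$ be the number of these. Let $g$ be the conditional mean of $u$ given $\mathcal F_0$ and the list.*

*Then $g=g'+g''$, where $\|g''\|\le\mathbb 1\{N>d/2\}$ and $g'$ is a sum of martingale differences, one for each listed measurement. Each difference has conditional mean-square norm at most $2/d$, and vanishes unless the measurement is informative. Moreover, $\mathbb E\|g\|^2\le4\mathbb EN/d$.*

*Proof.* By the triangle inequality for graph distances, each listed query is determined by the seed and earlier listed measurements. Since
$$\|x-r_t^l\|^2=\|x-r_t'\|^2+h_t^2-2h_t(x-r_t')^{\mathrm T}u,$$
an informative measurement reveals exactly $(x-r_t')^{\mathrm T}u$.

Let $P$ be the projection onto the span of the directions $x-r_t'$ used so far. By induction and rotational invariance, $u-Pu$ is conditionally uniform on a centered sphere in $\ker P$. So the conditional mean is $Pu$, and a new direction changes it by at most $1/(d-\operatorname{rank}P)$ in conditional mean square.

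Let $g'$ be this martingale stopped after $\lfloor d/2\rfloor$ informative measurements. The remainder $g''$ is a projection of $u$, is orthogonal to $g'$, and vanishes if $N\le d/2$. The last claim follows from Markov's inequality. ∎

*The proof of Theorem 1a.* Permuting the targets at random as well, we may assume $\Lambda=sI$ with $s=\operatorname{tr}\Sigma/(md)$.

Put $L_j=2^{j-1}$ and $V_j=V_i(2^j)$. Let $J$ be the largest $j\ge1$ with $V_j\le md/8$, or $J=0$ if there is none. Put $Q=\sum_{j=1}^JL_j^2/V_j$. By (2), $H_i\le2^{J+4}$. Since $V_j\le2^jN_i(2^j)$,
$$R_i\le8R_i(2^{J+1})\le8\Big(2+\sum_{j=1}^J\frac{2^j}{N_i(2^j)}\Big)\le16+32Q.$$
By (17), $s\ge m\delta^2/8$. It thus suffices to prove $s\ge cm\delta^2Q$ for $J\ge1$.

Take independent uniform unit vectors $u_j^l$, and let $\theta_0=0$. During *phase* $j$, that is, at the instants $T-a$ with $2^{j-1}\le a<2^j$, target $l$ makes the step $\delta u_j^l$. At all other instants it rests. With $u_j=\mathrm{col}\{u_j^1,\dots,u_j^m\}$, we have $\theta_T=\delta\sum_jL_ju_j$.

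Apply Lemma 3 to each $u_j^l$, including all the other directions in $\mathcal F_0$. Denote the counts by $N_j^l$, and stack the resulting vectors into $g_j=g_j'+g_j''$. A measurement made at $T-a$ has *age* $a$. Exactly $V_j$ available measurements have age below $2^j$. Therefore $\sum_lN_j^l=V_j$ and $\mathbb E\|g_j\|^2\le4V_j/d\le m/2$.

The vector $u_j^l-g_j^l$ is orthogonal in $L^2$ to the estimate and to all the other directions. Hence
$$-\mathbb E[(u_j-g_j)^{\mathrm T}\nu]=\delta L_j\,\mathbb E\|u_j-g_j\|^2\ge\delta L_jm/2.$$
Put $a_j=L_j/V_j$, $U=\sum_ja_ju_j$ and $G=\sum_ja_jg_j$. Summation gives

$$\delta mQ/2\le|\mathbb E[U^{\mathrm T}\nu]|+|\mathbb E[G^{\mathrm T}\nu]|.\tag{18}$$

The vector $U$ is determined by the scenario, and $\mathbb E\|U\|^2=m\sum_ja_j^2\le mQ$. By (16), the first term on the right is at most $\sqrt{2smQ}$.

For the second term, we show that the $g_j$ are nearly orthogonal. Let $j<k$, and split $g_k'$ into the martingale differences of age at least $2^j$ and the rest.

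- The first part is a function of the seed and the phases older than $j$. Given these, $g_j'$ has mean zero. So this part is orthogonal to $g_j'$.
- The second part has mean-square norm at most $2V_j/d$, and so does $g_j'$.

Thus $|\mathbb E[(g_j')^{\mathrm T}g_k']|\le2V_j/d$, and this also holds for $k=j$. In addition,
$$|(g_j'')^{\mathrm T}g_k''|\le\sum_l\mathbb 1\{N_j^l>d/2\}\le2V_j/d.$$

By (2), $\min\{V_j,V_k\}\le2^{-|j-k|/2}\sqrt{V_jV_k}$. Since $\sum_{h\in\mathbb Z}2^{-|h|/2}<6$,
$$\mathbb E\|G\|^2\le\frac8d\sum_{j,k}a_ja_k\min\{V_j,V_k\}\le\frac{48}d\sum_ja_j^2V_j=\frac{48Q}d.$$

By (16), $\mathbb E\|\nu\|^2\le2smd$. So the second term in (18) is at most $7\sqrt{2smQ}$. We obtain $\delta mQ/2\le8\sqrt{2smQ}$, that is, $s\ge m\delta^2Q/512$. ∎

*The proof of Theorem 3a.* Inequality (17) bounds the first sum in $\Phi_1$.

*The second sum.* Let $\tau_l$ be the least even integer with $\tau_l\delta_l\ge2\sqrt{ds_l}$. By (17), $\tau_l\le C\sqrt{ds_l}/\delta_l$.

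Let each target repeatedly move away from the origin for $\tau_l$ instants at speed $\delta_l$, and then return along the same line. Each excursion has an independent uniform direction. Apply Lemma 3 at the peak of a late excursion. Together with (16), it gives
$$2ds_l\ge\tau_l^2\delta_l^2(1-4\mathbb EN/d).$$
Hence $\mathbb EN\ge d/8$. In the long run, target $l$ therefore receives on average at least $d/(16\tau_l)$ measurements per instant. The total is $n$, so $\sum_l\delta_l\sqrt{d/s_l}\le Cn$.

*The third sum.* Assume $c_v>0$. Take i.i.d. noise with density $\phi(v)=(2/c_v)\cos^2(\pi v/c_v)$ on $|v|\le c_v/2$. It satisfies Assumption 2. Since $\int((\sqrt\phi)')^2=\pi^2/c_v^2$, a shift by $\zeta$ has Hellinger affinity $1-h(\zeta)$ with $h(\zeta)\le5\zeta^2/c_v^2$.

Put $\epsilon=1/25$ and $k_l=\lfloor\epsilon K_l^*\rfloor$, with $K_l^*$ as in part B. Let $P_0$ be the law of the seed and all measurements up to $T$ when the targets rest at the origin. Let $P_1$ be the law when
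$$r_t^l=\delta_l(k_l-T+t)_+u^l\quad(t\le T),\qquad\|u^l\|=1.$$
A measurement at $x$ is then shifted by $\zeta=\|r_t^l\|^2-2x^{\mathrm T}r_t^l$.

The condition on $\bar\beta$ gives $\|r_t^l\|\le(d\sigma^2\delta_l)^{1/3}\le\bar\beta/\sqrt d$. So the average of $\zeta^2$ over uniform $u^l$ is at most $\|r_t^l\|^2(\bar\beta^2+4\|x\|^2)/d$. For fixed $t$ and every $l$,
$$\sum_{T\ge t}\|r_t^l\|^2\le\delta_l^2k_l^3\le\epsilon^3d\sigma^2/n.$$
By Assumption 3, $\mathbb E_0\|x\|^2\le2\bar\beta^2$ at late instants. Thus, after summing over $T$ and averaging over directions, a late measurement contributes at most $9\epsilon^3/n$ to $\mathbb E_0\sum\zeta^2/c_v^2$.

At most $n(T_0+1+\max_lk_l)$ measurements contribute for $T\in[T_0,2T_0]$. For large $T_0$, we can therefore fix an even $T$ and directions $u^l$ such that $\mathbb E_0\sum h(\zeta)\le100\epsilon^3$.

Order the measurements chronologically, and stop just before $\sum h(\zeta)$ would exceed $1/32$. Under $P_0$, this happens with probability at most $3200\epsilon^3<1/4$. The square root of the stopped likelihood ratio, divided by $\prod(1-h(\zeta))$, is a $P_0$-martingale with mean one. So the stopped laws have affinity at least $31/32$ and total variation distance at most $1/4$. Consequently, $P_0$ and $P_1$ have distance at most $1/2$.

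Let $\vartheta$ be the value of $\theta_T$ under $P_1$. Put $Q=\vartheta^{\mathrm T}\Lambda^{-1}\vartheta$ and $X=\vartheta^{\mathrm T}\Lambda^{-1}\hat\theta_T^i$. By (16), $\mathbb E_0X^2\le2Q$ and $\mathbb E_1(X-Q)^2\le2Q$. If $Q>0$, the two error probabilities of the test $X>Q/2$ sum to at most $16/Q$ and to at least $1/2$. Hence $Q=\sum_lk_l^2\delta_l^2/s_l\le32$.

Finally, $(\epsilon K_l^*)^2\le2k_l^2+2$ and (17) give $\sum_l(\delta_lK_l^*)^2/s_l\le80/\epsilon^2$. This is the third sum. ∎

### D. Lower Bound for the Weighted Algorithm

*The proof of Theorem 2.* Let each target start at the origin and move at speed $\delta_l$ in the positive direction of its coordinate with the smallest weight in $\Psi$.

Fix a target, with velocity $\xi$ and weights $\psi_1,\dots,\psi_d$. Let $\zeta_k^i$ be its block of $\nu_{2k}^i$ minus $3\xi/2$, and put $F_k^i=\mathbb E\|\zeta_k^i\|^2$. When sensor $i$ observes this target,
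$$(y_{2k}^i-y_{2k-1}^i)/(2\beta)=(2\Delta-\xi/\beta)^{\mathrm T}\zeta_{k-1}^i.$$

Put $\kappa_h=2\alpha\psi_h/(md)$. In coordinate $h$, the SPSA term subtracted in (4) has conditional mean $\kappa_h\zeta_{k-1,h}^i$. Its conditional second moment is at least $m\kappa_h^2\|\zeta_{k-1}^i\|^2$.

Let $\mathcal L$ be the mean Laplacian of the link matrices. The vector $\varphi_k=(\zeta_{k,h}^i)_{i=1}^n$ satisfies
$$\varphi_k=M_h\varphi_{k-1}-2\xi_h\mathbf 1+\varepsilon_k,\qquad M_h=(1-\kappa_h)I-\alpha\gamma\psi_h\mathcal L,$$
with martingale differences $\varepsilon_k$. The sensors' draws are independent of each other and of the links. So $\mathrm{Cov}\,\varepsilon_k$ dominates the diagonal matrix with entries $(m-1)\kappa_h^2F_{k-1}^i$. It follows that

$$F_k^i\ge(m-1)\sum_{h=1}^d\kappa_h^2\sum_{a=0}^{k-1}\sum_j(M_h^a)_{ij}^2\,F_{k-1-a}^j.\tag{19}$$

We have $F_k^i>0$ for all $k\ge2$. Indeed, the term $a=0$ shows that positivity persists. If $F_0^i=F_1^i=0$, the recursion for the mean of the moving coordinate gives $(M_h)_{ij}\varphi_0^j\ne0$ for some $j$. The term $a=1$ then gives $F_2^i>0$.

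Row $i$ of $M_h^a$ is supported on $\mathcal N_i(a)$ and sums to $(1-\kappa_h)^a$. Its squared norm is therefore at least $(1-\kappa_h)^{2a}/N_i(a)$. Define
$$\Gamma_i(\kappa)=\kappa^2\sum_{a\ge0}\frac{(1-\kappa)^{2a}}{N_i(a)}\ \ge\ \kappa^2.$$

Suppose $(m-1)\sum_h\Gamma_i(\kappa_h)>1$ for every $i$. Truncating the series in (19), we find an integer $a_0$ and $\lambda>1$ such that, for $k\ge a_0$,
$$\min_iF_k^i\ge\lambda\min_{k-a_0\le k'<k}\min_iF_{k'}^i.$$
Then the second moments tend to infinity, and the theorem holds. We may thus assume that this case occurs for no target.

Then, for some $i$ and some $\kappa=\kappa_h$,
$$\Gamma_i(\kappa)\le\frac1{(m-1)d}\le\min\Big\{\frac14,\frac2{md}\Big\}.$$
In particular, $\kappa\le1/2$. Put $\tau=\lceil1/\kappa\rceil$. For $a<\tau$ we have $(1-\kappa)^{2a}\ge1/16$, so $\kappa^2R_i(\tau)\le32/(md)$.

By (2), this implies $V_i(\tau)\ge md/32$, hence $H_i\le32\tau$ and $R_i\le32R_i(\tau)$. Therefore $\kappa^{-2}\ge mdR_i/1024$. The gain $\kappa^{(l)}$ of the moving coordinate is no larger than $\kappa$, so it satisfies the same inequality.

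Let $\pi$ be a probability vector with $\pi^{\mathrm T}\mathcal L=0$. In the moving coordinate,
$$\pi^{\mathrm T}\mathbb E\varphi_k=(1-\kappa^{(l)})\pi^{\mathrm T}\mathbb E\varphi_{k-1}-2\delta_l\ \longrightarrow\ -2\delta_l/\kappa^{(l)}.$$
After adding back $3\delta_l/2$, the limit has modulus at least $\delta_l/\kappa^{(l)}$. The same $\pi$ serves all targets, so
$$\liminf_k\Big\|\sum_i\pi_i\mathbb E\nu_{2k}^i\Big\|^2\ge\frac{md\,\min_iR_i}{1024}\sum_l\delta_l^2.$$
Convexity of the squared norm and $\lambda_{\max}(\mathbb E[\nu\nu^{\mathrm T}])\ge\|\mathbb E\nu\|^2$ complete the proof. ∎
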